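# A Tight Exponential Mistake Bound for Centroids Learned from Mistakes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the online classifier that represents each label by the mean of the documents on which that label was missed. Ñanculef, Flaounas and Cristianini (2016) introduced this rule in their *clashing* system for text streams, by analogy with the perceptron. We ask whether it has a perceptron convergence theorem.

For two separable classes we answer the question up to a constant factor. Let $\rho$ be the radius of the data divided by the gap between the classes. The rule always stops making mistakes, but their worst-case number is $\Theta(e^{\pi\rho}\log\rho/\rho)$, against $\mathcal O(\rho^2)$ for the perceptron. Exponential growth already occurs on an imbalanced i.i.d. stream of four distinct documents.

The cause is that each prototype sets its step size from its own counter. No schedule of this kind guarantees $\mathcal O(\rho^{\kappa})$ mistakes for any $\kappa<4$, and steps of order $n^{-1/2}$ attain the exponent $4$. A counter shared by the two prototypes restores the bound $\mathcal O(\rho^2)$. With three classes the rule can err forever, even if the ordinary centroids classify every document correctly.

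## 1. INTRODUCTION

Centroid classifiers are attractive for data streams because they store one vector per label and update it in a single pass. A natural way to make them discriminative is to learn only from mistakes. The second learning mode of the clashing system (Ñanculef et al., 2016, Section 3.4) does this in the simplest possible way: each prototype is the running mean of the misclassified documents of its label.

Its authors motivate the rule by the perceptron. Their analysis, however, concerns the effect of hashing on ordinary centroids, and they claim no mistake bound. They also observe that the running mean is one of many ways to choose $\lambda$ in the update

$$\mathbf p\leftarrow(1-\lambda)\mathbf p+\lambda\mathbf x. \tag{1}$$

In this paper, we determine how many mistakes the rule can make on a separable stream, and how much can be gained by choosing the steps differently.

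### 1.1. Context of this Research

*1.1.1. Mistake Bounds.* On data of norm at most $R$, separated with margin $\gamma$ by a hyperplane through the origin, the perceptron makes at most $R^2/\gamma^2$ mistakes (Novikoff, 1962). Neither the order of the examples nor the frequencies of the classes affect this bound. The perceptron keeps the difference between two *sums* of mistakes, whereas the clashing rule keeps two *means*. The means have different denominators, so Novikoff's argument does not apply.

*1.1.2. Nearest Point Algorithms.* Update (1) is also the basic step of the methods of Gilbert (1966) and of Schlesinger and Kozinec (see Franc and Hlaváč, 2003) for separating convex hulls. The closest result we know is due to Kalantari (2014). His Triangle Algorithm keeps one point in each hull and moves it towards a *pivot*, which is precisely an example that is misclassified, or tied, under the nearest prototype rule. He proves that $\mathcal O(\rho^2)$ updates suffice when $\lambda$ is found by line search. This choice makes the distance between the prototypes decrease at every update. A running mean can increase that distance, and we know of no earlier mistake bound, upper or lower, for it.

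### 1.2. Novelty and Contributions

Our main contribution is a convergence theorem for mistake-driven centroids, together with a matching lower bound.

- We show that the worst-case number of mistakes on two separable classes is $\Theta(e^{\pi\rho}\log\rho/\rho)$. The upper bound holds in every dimension and is attained in dimension three (Theorem 1).
- We give four documents for which the number of mistakes under i.i.d. sampling grows at least linearly with the class imbalance, up to a level exponential in the document length (Theorem 2).
- We show that the best exponent of $\rho$ achievable by any per-prototype step size schedule, monotone or not, is exactly $4$. We also determine the exponent of the schedules $n^{-\alpha}$ (Theorems 3 and 4).

Two elementary propositions complete the picture. A shared counter recovers the perceptron's rate, and convergence fails with three classes.

### 1.3. Practical Implications of this Research

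The slowdown arises when one prototype has absorbed many more mistakes than its competitor. This is a relevant risk in text categorization, where label frequencies are very uneven. For a pair of competing prototypes it can be removed at no extra cost in time or memory. Our results are worst-case statements and do not contradict the good performance reported for clashing on news corpora.

### 1.4. Organization of this paper

Section 2 states the problem and section 3 describes the learning rule. Section 4 presents the results. Further related work is discussed in section 5, and section 6 concludes. All proofs are in the appendix.

## 2. PROBLEM STATEMENT AND BACKGROUND

We identify a document with its representation $\mathbf x$ in a Euclidean space. Logarithms are natural, and $H_n=\sum_{j\le n}1/j$.

### 2.1. Separable Streams

Except in section 4.4, each document carries exactly one of two labels, $A$ and $B$. The learner predicts the label and is then told the correct one. A stream is *$\rho$-separable* if, for some $\Delta>0$, its documents lie in a ball of radius $\rho\Delta$ and the convex hulls of the two classes are at distance at least $\Delta$. The rules below commute with translations and scalings. We therefore take $\Delta=1$ and center the ball at the origin.

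### 2.2. Euler's Product

The constant $\pi$ enters through the classical identity

$$P(\rho):=\prod_{j=1}^{\infty}\Big(1+\frac{\rho^2}{j^2}\Big)=\frac{\sinh\pi\rho}{\pi\rho}. \tag{2}$$

We write $P_J(\rho)$ for the product of the first $J$ factors, with $P_0=1$. The argument is omitted when it is $\rho$.

## 3. THE MISTAKE-DRIVEN LEARNING ENGINE

### 3.1. The Learning Rule

A *schedule* is a sequence $\lambda=(\lambda_n)_{n\ge1}$ in $(0,1]$, fixed without knowledge of $\rho$. Algorithm 1 uses $\lambda_n$ for the $n$-th update of each prototype.

---
**Algorithm 1:** Mistake-driven prototypes with schedule $\lambda$.

**Initialization**: Let $\mathbf p$ and $\mathbf q$ be the first documents with labels $A$ and $B$, and set $a=b=1$. While only one label has been seen, predict that label.

1. **for** each subsequent document $\mathbf x$ **do**
2. &emsp;Predict $A$ if $\mathbf x$ is nearer to $\mathbf p$, and $B$ if it is nearer to $\mathbf q$.
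3. &emsp;If label $A$ was missed: $\mathbf p\leftarrow(1-\lambda_a)\mathbf p+\lambda_a\mathbf x$ and $a\leftarrow a+1$.
4. &emsp;If label $B$ was missed: $\mathbf q\leftarrow(1-\lambda_b)\mathbf q+\lambda_b\mathbf x$ and $b\leftarrow b+1$.

---

All our results hold however ties are broken. We do not count the two initializing documents, so the number of mistakes is $a+b-2$. Let $M_\lambda(\rho)$ be its supremum over all $\rho$-separable streams in all dimensions. The *centroid rule* is the case $\lambda_n=1/(n+1)$, for which we write $M(\rho)$.

### 3.2. Relation to the Clashing System

On single-label streams, a trained region of the clashing system predicts exactly its own label. Every mistake is then both a false negative and a false positive, so Mode 2 (Algorithm 6 of Ñanculef et al., 2016) feeds the document twice to the correct prototype. Doubling all weights does not change a mean. Hence Mode 2 is the centroid rule except for its initialization, which places the prototypes at the origin. Theorem 1 is stated for our initialization, and Theorem 2 is proved for both.

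## 4. THEORETICAL ANALYSIS

Let $W=\|\mathbf p-\mathbf q\|^2$. Each prototype stays in the convex hull of its class, so $1\le W\le4\rho^2$. The *excess* of an $A$-document $\mathbf x$ is

$$\xi=\|\mathbf x-\mathbf p\|^2-\|\mathbf x-\mathbf q\|^2,$$

and symmetrically for a $B$-document. A mistake requires $\xi\ge0$ and is certain if $\xi>0$. Primes denote values after an update.

**Lemma 1.** *An update of $\mathbf p$ with document $\mathbf x$ and step $\lambda$ gives*

$$W'=(1-\lambda)W+\lambda^2\|\mathbf x-\mathbf p\|^2-\lambda\xi. \tag{3}$$

*For the centroid rule, the $j$-th update of $\mathbf p$ changes the potential $\Phi=abW$ according to*

$$\frac{\Phi'}{\Phi}=1+\frac1{jW}\Big(\frac{\|\mathbf x-\mathbf p\|^2}{j+1}-\xi\Big). \tag{4}$$

*The same holds for $\mathbf q$.*

### 4.1. The Mistake Bound of the Centroid Rule

The distances $\|\mathbf x-\mathbf p\|$ can be as large as $2\rho$, but their mean square is at most about $\rho^2$. The next lemma shows that this average bound suffices to compare the factors in (4) with those of Euler's product.

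**Lemma 2.** *(i) $P_J\le(J+1)P/\rho^2$ for $J\ge0$, and $P_J\ge e^{-\rho^2/J}P$ for $J\ge1$.*

*(ii) Let $s_1,\dots,s_J\ge0$ satisfy $\sum_{j\le n}s_j\le(n+1)\rho^2$ for all $n\le J$. Then, for $1\le k\le J+1$,*

$$\prod_{j=k}^{J}\Big(1+\frac{s_j}{j^2}\Big)\le\exp\Big(\frac{k\rho^2}{k^2+\rho^2}\Big)\frac{P_J}{P_{k-1}}.$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all sufficiently large $\rho$,*

$$c\,\frac{\log\rho}{\rho}\,e^{\pi\rho}\;\le\;M(\rho)\;\le\;C\,\frac{\log\rho}{\rho}\,e^{\pi\rho}.$$

*The upper bound holds for every $\rho\ge2$. The lower bound is attained by a stream in $\mathbb R^3$.*

The worst-case stream is a pursuit. The heavy prototype $\mathbf p$ creeps towards the light prototype $\mathbf q$. Just before the classes are separated, a single $B$-document throws $\mathbf q$ a distance of about $\rho/b$. To catch up, $\mathbf p$ must multiply its weight by about $1+\rho^2/b^2$. These are the factors in (2).

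### 4.2. Random Streams of Four Documents

That stream uses documents close to the current decision boundary. The next result shows that exponential growth needs neither such documents nor an adversarial order. Consider four documents of $2r+1$ words over a vocabulary of four words, with count vectors

$$A:\ (1,0,r+4,r-4),\ (1,0,r,r);\qquad B:\ (0,1,2r,0),\ (0,1,0,2r).$$

Each contains one word that reveals its label. By Novikoff's theorem, the perceptron makes at most $2(2r+1)^2$ mistakes on any stream of these documents.

**Theorem 2.** *Let $r$ be a sufficiently large integer and $0<\epsilon\le1/10$. Draw documents independently, each $A$-document with probability $(1-\epsilon)/2$ and each $B$-document with probability $\epsilon/2$. With probability at least $1/3$, the centroid rule applied to their term frequency vectors makes at least*

$$\min\big\{\lfloor1/(10\epsilon)\rfloor,\ e^{r/10}\big\}$$

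*mistakes. The same holds for Mode 2 with its original initialization.*

### 4.3. Effect of the Step Size Schedule

Every schedule faces a conflict. Large steps let one prototype be thrown many times, while small steps make the other slow to catch up. The following lemma quantifies this.

**Lemma 3.** *Let $\lambda$ be any schedule, let $r\ge20$, and put $T(r)=\#\{n\le r^2/200:\lambda_n\ge4/r\}$. If $M=M_\lambda(r+1)$ is finite, then*

$$\sum_{n\le M,\ \lambda_n<32/r^2}\lambda_n\;\ge\;\frac{T(r)+1}{4}. \tag{5}$$

**Theorem 3.** *Every schedule satisfies*

$$\limsup_{\rho\to\infty}\frac{\log M_\lambda(\rho)}{\log\rho}\ge4.$$

The next theorem shows that the exponent $4$ is attained. It also shows that rescaling the steps of the centroid rule, for instance to $2/(n+2)$, does not remove the exponential growth.

**Theorem 4.** *Let $\lambda_n=\Theta(n^{-\alpha})$ with $0<\alpha\le1$. As $\rho\to\infty$, with constants depending on the schedule,*

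$$M_\lambda(\rho)=\begin{cases}\Theta(\rho^{2/\alpha})&\text{if }\alpha<1/2,\\ \Omega(\rho^4)\text{ and }\mathcal O(\rho^4\log^2\rho)&\text{if }\alpha=1/2,\\ \Theta\big(\rho^{1/(\alpha(1-\alpha))}\big)&\text{if }1/2<\alpha<1,\\ e^{\Theta(\rho)}&\text{if }\alpha=1.\end{cases}$$

The barrier is due to the separate counters. With a single counter, Eqn. (3) reduces to the standard Frank–Wolfe recursion (Dunn and Harshbarger, 1978; Jaggi, 2013), and we record the consequence for comparison.

**Proposition 1.** *Modify Algorithm 1 so that the $t$-th mistake overall uses the step $2/(t+2)$, whichever prototype moves. This rule makes at most $16\rho^2$ mistakes on any $\rho$-separable stream.*

### 4.4. More than Two Labels

With three labels, no choice of steps yields a convergence theorem.

**Proposition 2.** *Draw documents independently and uniformly from the six points of the classes $A=\{-7,-3\}$, $B=\{-2,2\}$ and $C=\{3,7\}$. Consider any nearest prototype rule that starts each prototype at the first document of its label and applies (1), with arbitrary $\lambda\in[0,1]$, only when that label is missed. With probability at least $1/4$, it makes infinitely many mistakes. The rule that averages all documents of each label almost surely makes finitely many.*

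## 5. ADDITIONAL RELATED WORK

*Prototype-based Classification.* Per-prototype counters go back to online $k$-means (MacQueen, 1967). Learning vector quantization (Kohonen, 1995) and refined centroid classifiers (Tan, 2008) also respond to errors, but they push the wrong prototype away, so our results do not cover them. Christiansen (2013) derives a perceptron-type bound for the condensed nearest neighbor rule, which stores its mistakes instead of averaging them.

*Block-Coordinate Methods and Local Clocks.* Algorithm 1 resembles a two-block Frank–Wolfe method for minimizing $W$, in which an adversary chooses the block. Analyses of such methods typically assume that blocks are chosen at random (Lacoste-Julien et al., 2013), or that each is updated within every window of fixed length (Braun et al., 2024). Steps driven by local counters are standard in asynchronous stochastic approximation, where each block is usually assumed to receive a positive fraction of the updates (Borkar, 1998; Lin et al., 2021). Our upper bounds make no such assumption.

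*Slow Convergence of Harmonic Steps.* In Q-learning, steps $1/n$ can require time exponential in the effective horizon, while steps $n^{-\alpha}$ with $1/2<\alpha<1$ require polynomial time (Even-Dar and Mansour, 2003). Theorem 4 has a similar form, but the mechanism differs. That slowdown already occurs with a single counter, whereas ours comes from the interaction of two.

## 6. CONCLUSIONS

*Contributions.* Centroids learned from mistakes have a convergence theorem for two classes, and its sharp bound is $\Theta(e^{\pi\rho}\log\rho/\rho)$. Changing the schedule can reduce this to $\rho^{4+o(1)}$, but to no smaller power of $\rho$ while each prototype follows its own counter.

*Practical Implications and Future Work.* Propositions 1 and 2 suggest a multi-label design with a guarantee. For each label, keep a positive prototype, a negative prototype and one shared counter. A label that is $\rho$-separable from its complement is then mispredicted at most $16\rho^2$ times after initialization, and memory remains independent of the stream length. We have not evaluated this design on real corpora. It remains open whether the centroid rule has a polynomial expected mistake bound on i.i.d. streams with balanced classes.

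## APPENDIX (PROOFS)

### A.1. The Upper Bound

*Proof.* (Lemma 1). We have $\mathbf p'-\mathbf q=(1-\lambda)(\mathbf p-\mathbf q)+\lambda(\mathbf x-\mathbf q)$. Hence

$$W'=(1-\lambda)W+\lambda\|\mathbf x-\mathbf q\|^2-\lambda(1-\lambda)\|\mathbf x-\mathbf p\|^2,$$

which is (3). For $\lambda=1/(j+1)$ this reads

$$(j+1)W'=jW+\frac{\|\mathbf x-\mathbf p\|^2}{j+1}-\xi. \tag{6}$$

The counter goes from $j$ to $j+1$, so dividing by $jW$ gives (4). □

*Proof.* (Lemma 2). (i) We have $P/P_J\ge\sum_{j>J}\rho^2/j^2\ge\rho^2/(J+1)$. For $J\ge1$, we also have $\log(P/P_J)\le\sum_{j>J}\rho^2/j^2\le\rho^2/J$.

(ii) By concavity,

$$\log\Big(1+\frac{s_j}{j^2}\Big)\le\log\Big(1+\frac{\rho^2}{j^2}\Big)+\frac{s_j-\rho^2}{j^2+\rho^2}.$$

Every partial sum $\sum_{j=k}^n(s_j-\rho^2)$ is at most $(n+1)\rho^2-(n-k+1)\rho^2=k\rho^2$. The weights $1/(j^2+\rho^2)$ are positive and decreasing. By summation by parts, the last terms therefore add up to at most $k\rho^2/(k^2+\rho^2)$. □

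*Proof.* (Theorem 1, upper bound). For the $j$-th update of $\mathbf p$, put $s_j=\frac j{j+1}\|\mathbf x-\mathbf p\|^2$. Since $W\ge1$ and $\xi\ge0$, Eqn. (4) shows that this update multiplies $\Phi$ by at most $1+s_j/j^2$. Expanding squares gives the identity of Welford (1962),

$$s_j=\|\mathbf x\|^2+j\|\mathbf p\|^2-(j+1)\|\mathbf p'\|^2.$$

Summing, we obtain $\sum_{j\le n}s_j\le(n+1)\rho^2$. So Lemma 2(ii) applies to the updates of $\mathbf p$, and likewise to those of $\mathbf q$.

Let $N=\lceil\rho^2\rceil\le2\rho^2$. If neither counter reaches $N$, there is nothing to prove. Otherwise assume by symmetry that $a$ reaches $N$ first. Let $k<N$ and $\Phi_0$ be the values of $b$ and $\Phi$ at that moment.

If $k=1$, then (6) and $\|\mathbf x-\mathbf p\|\le2\rho$ give $\Phi_0\le4\rho^2H_N$. In all cases $\Phi_0\le4\rho^2Nk$. Put $\ell=\min(k,3)$. Since $P_0=1$, $P_1\ge\rho^2$ and $P_2\ge\rho^4/4$, each of the cases $k=1$, $k=2$ and $k\ge3$ yields

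$$\Phi_0/P_{\ell-1}\le64\rho^2H_N.$$

Consider any later moment. By Lemma 2, the intervening updates of $\mathbf p$ multiply $\Phi$ by at most

$$e^{\rho^2/N}P/P_{N-1}\le e^{\rho^2/N+\rho^2/(N-1)}\le e^3.$$

The intervening updates of $\mathbf q$ have indices in $[\ell,b-1]$, so they multiply $\Phi$ by at most $e^3P_{b-1}/P_{\ell-1}$. Thus

$$ab\le\Phi\le64e^6\rho^2H_NP_{b-1}.$$

Using $P_{b-1}\le bP/\rho^2$, we get $a\le64e^6H_NP$. Using $a\ge\rho^2$ and $P_{b-1}\le P$, we get the same bound for $b$. Eqn. (2) completes the proof. □

### A.2. The Lower Bounds for the Centroid Rule

In the constructions below, $A$-documents have the form $(\frac12,y)$ and $B$-documents the form $(-\frac12,y)$. We specify a document by its label and $y$. Write $\mathbf p=(\frac12,u)$, $\mathbf q=(-\frac12,v)$ and $z=\|u-v\|$. Then $W=1+z^2$, and an $A$-document has excess

$$\xi=\|y-u\|^2-\|y-v\|^2-1.$$

For a $B$-document, exchange $u$ and $v$.

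Call a sequence of updates *$r$-admissible* if every document, including the initial two, has $\|y\|\le r$, and every update has $\xi\ge0$. Multiplying all the $y$ by $1+1/(2r)$ makes every excess positive and keeps the documents in the ball of radius $r+1$. Every update is then a mistake under any tie-breaking rule. Hence *an $r$-admissible sequence has at most $M_\lambda(r+1)$ updates.*

*Proof.* (Theorem 1, lower bound). Let $r=\rho-1$ be large. We build an $r$-admissible sequence with $y\in\mathbb R^2$.

*Warm-up.* Start from $v=0$ and $\|u\|=r$. Whenever $1\le z\le r$, there is a $y$ with $\|y\|=r$ and $\langle y,u\rangle=(z^2-1)/2$. As an $A$-document it has $\xi=0$ and $\|y-u\|^2=r^2+1$. By (6), presenting such documents maintains $aW=(r^2+1)H_a$.

Let $N=\lceil r^2\rceil$. Since $H_a/a$ is decreasing, $W\ge H_N\ge2$, and hence $z\ge1$, for all $a\le N$. We can therefore continue until $a=N$, at which point

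$$a\ge r^2,\qquad b=1,\qquad z\ge1,\qquad\Phi\ge r^2\log r.$$

From now on we work on the line through $0$ and $u$, identified with $\mathbb R$ so that $u>0$.

*Phases.* Let $J=\lfloor r^2/30\rfloor$ and $\delta_j=(j+2)/(2rj)\le3/(2r)$. Let $v_j=0$ for odd $j$ and $v_j=r/j$ for even $j$. Phase $j=1,\dots,J$ starts in a state with

$$b=j,\qquad v=v_j,\qquad z\ge\delta_j,\qquad u>v\text{ for odd }j,\qquad u<v\text{ for even }j. \tag{7}$$

The warm-up establishes (7) for $j=1$. Each phase consists of a chase followed, if $j<J$, by a kick.

*The chase.* Let $y$ be the point at distance $W/(2z)$ from $u$ in the direction of $v$. As an $A$-document it has $\xi=0$. If $z\ge1$, it lies between $u$ and $v$. If $\delta_j\le z<1$, then

$$|y-v|\le\frac1{2\delta_j}=r-\frac{2r}{j+2}\le r-v_j.$$

In both cases $|y|\le r$. The update moves $u$ towards $v$ by $h=W/(2z(a+1))$, and $1/(a+1)\le h\le2r/a$. We repeat it as long as $z-h\ge\delta_j$. By (4), this does not decrease $\Phi$. The chase ends because the harmonic series diverges, and at its end

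$$\delta_j\le z\le\delta_j+\frac{2r}a\le\frac4r,\qquad a=\frac{\Phi}{jW}\ge\frac\Phi{2j}. \tag{8}$$

*The kick.* Present the $B$-document $y=r$ if $j$ is odd, and $y=-r$ if $j$ is even. Then $D:=|y-v|=r+v_j$, and $u$ lies between $v$ and $y$. Hence $\xi=2Dz-z^2-1$. By (8),

$$0<\frac2j-\frac{16}{r^2}\le\xi\le\Big(1+\frac1j\Big)\Big(1+\frac2j+\frac{4r^2}a\Big)-1\le\frac5j+\frac{8r^2}a\le13. \tag{9}$$

The update moves $v$ by $D/(j+1)\ge30/r$, exactly to $v_{j+1}$. It passes $u$ by at least $26/r$, so (7) holds for $j+1$.

*Growth of the potential.* By (4), kick $j$ multiplies $\Phi$ by

$$F_j=1+\frac{g_j-\xi/j}{W},\qquad\text{where}\quad g_j=\frac{D^2}{j(j+1)}=\sigma_j\frac{r^2}{j^2},\quad\sigma_j=\Big(1+\frac1j\Big)^{(-1)^j}.$$

Since $g_j\ge30/j\ge2\xi/j$ and $W\le2$, we have $F_j\ge1+g_j/4$. Thus $\Phi$ never decreases. As $g_1=r^2/2$ and $g_2=3r^2/8$, after two kicks $\Phi\ge r^6/100$.

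For $j\ge3$, Eqn. (8) now gives $a\ge r^6/(200j)\ge r^2j$, so (9) improves to $\xi\le13/j$. For every $j<J$ we therefore have $\xi/j\le26/j^2\le52g_j/r^2$. Together with $1/W\ge1-16/r^2$, this gives

$$F_j\ge(1+g_j)(1-68/r^2).$$

The function $t\mapsto\log(1+e^tr^2/j^2)$ is convex, so

$$\log(1+g_j)\ge\log\Big(1+\frac{r^2}{j^2}\Big)+(-1)^j\frac{r^2}{j^2+r^2}\log\Big(1+\frac1j\Big).$$

The last terms alternate in sign and decrease in absolute value, so their partial sums are at least $-\log2$. Hence $\prod_{j<J}(1+g_j)\ge P_{J-1}(r)/2$. At the end of phase $J$, Eqn. (8) and Lemma 2(i) give

$$a\ge\frac{r^2\log r}{4J}\Big(1-\frac{68}{r^2}\Big)^{J}e^{-r^2/(J-1)}P(r)=\Omega\big(P(r)\log r\big).$$

Since $r=\rho-1$, Eqn. (2) completes the proof. □

*Proof.* (Theorem 2). Up to a similarity, the $A$-documents are $y\in\{4,0\}$ and the $B$-documents are $y=\pm r$. With probability at least $0.45$ the stream begins with $y=4$, and we condition on this event. Then $u=4w_4/(w_4+w_0)$, where $w_y$ is the weight of document $y$ in $\mathbf p$. Initially $w_4=1$ and $w_0=0$, and a mistake on $y$ adds $1$ to $w_y$.

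Under the original initialization of Mode 2, the first document receives an empty prediction and is fed once to its prototype. For large $r$, all four term frequency vectors are nearer to this document than to the origin. Hence every later mistake, including the one on the first $B$-document, is fed twice. The only change is that $w_4$ starts at $1/2$. We treat both initial values together.

Call the stream *orderly* if each document occurs infinitely often and no $B$-document after the first arrives while some $A$-document has positive excess. We first show that an orderly stream causes at least $e^{r/10}$ mistakes. Let phase $j$ be the period in which $b=j$. A $B$-document has excess $(u-v)(2y-u-v)-1$. We follow the phases $j\le r/3$ by induction.

- *Phase 1.* Here $u=4$ and $v=\pm r$. The $B$-document $-v$ has positive excess, and the other three documents have negative excess. The phase ends with $v=0$.

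- *Even phases.* Here $v=0$, and initially $u\ge1/3$. The document $4$ has negative excess. The document $0$ has excess $u^2-1$, so an update on it leaves $u\ge1/3$. Whenever a $B$-document arrives, we therefore have $1/3\le u\le1$, and it is misclassified exactly if it is $+r$. The phase ends with $v=r/(j+1)$ and $w_0\ge3w_4$. In particular $w_0\ge2$, so $w_0+w_4\ge5/2$ from then on.

- *Odd phases $j\ge3$.* Here $v=r/j\ge3$, and initially $u\le1$. Put $t=4-v\le1$. An update on the document $4$ requires $4-u\ge\sqrt{1+t^2}$, and it multiplies $4-u$ by at least $5/7$. It therefore leaves
$$v-u\ge\tfrac57\sqrt{1+t^2}-t\ge\tfrac57\sqrt2-1>\tfrac1{100}.$$
So $v-u>1/100$ throughout the phase. It follows that the document $0$ has negative excess, and that a $B$-document is misclassified exactly if it is $-r$. The phase ends with $v=0$ and $4-u\le\sqrt{1+t^2}$.

If $j$ is odd and $r/5\le j\le r/3$, then $|t|\le1$. The phase ends with $4w_0/(w_4+w_0)\le\sqrt2$, that is, $w_4\ge(2\sqrt2-1)w_0$. It began with $w_0\ge3w_4$ and did not change $w_0$, so it multiplied $w_4$ by more than $5$. There are at least $r/15-1$ such phases. The number of mistakes is thus at least $\frac125^{r/15-1}-1$, which exceeds $e^{r/10}$ for large $r$.

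Finally, call a round *decisive* if some $A$-document has positive excess at its start, and the document drawn is either such an $A$-document or a $B$-document. Given the past, a decisive round draws a $B$-document with probability at most $2\epsilon$. Let $K=\lfloor1/(10\epsilon)\rfloor$. With probability at least $4/5$, none of the first $K$ decisive rounds draws a $B$-document. On this event, either there are $K$ decisive rounds, each a mistake, or there are fewer and the stream is almost surely orderly. As $0.45\cdot0.8>1/3$, the theorem follows. □

### A.3. General Schedules and Three Labels

*Proof.* (Lemma 3). We use $y\in\mathbb R^3$, start from $v=0$ and $\|u\|=2$, and maintain $1\le z\le2$. Let $f$ be a unit vector orthogonal to the current $u$ and $v$. An *$A$-move* presents the $A$-document $v+Kf$, and a *$B$-move* presents the $B$-document $u+Kf$. Either move has excess $z^2-1\ge0$. If its step is $\lambda$, it gives

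$$z'^2=(1-\lambda)^2z^2+\lambda^2K^2.$$

We choose $K\ge0$ according to the step.

- If $\lambda<32/r^2$ (a *small* step), take $K=0$. Then $z$ decreases by at most $2\lambda<64/r^2$.
- If $\lambda\ge4/r$ (a *large* step), choose $K$ so that $z'=2$. Then $K\le2/\lambda\le r/2$.
- Otherwise choose $K$ so that $z'=z$. Then $K^2=(2-\lambda)z^2/\lambda\le8/\lambda\le r^2/4$.

In all cases $K\le r/2$ and $\lambda K\le2$.

An *$A$-stage* makes $A$-moves until $z\le3/2$. A *$B$-stage* makes $B$-moves until it has taken a large step. We alternate $T(r)+1$ $A$-stages with $T(r)$ $B$-stages, so each $A$-stage begins with $z=2$. By the definition of $T(r)$, there are at most $r^2/200$ $B$-moves in total. Hence $z\ge3/2-64/r^2-64/200\ge1$ throughout, as required.

To bound the norms, let

$$Q=\max\{\|v\|^2,\ \|u\|^2-z^2\}=\|v\|^2+2\max\{0,\langle v,u-v\rangle\}.$$

Initially $Q=0$, and always $\|u\|^2,\|v\|^2\le Q+4$. An $A$-move fixes $v$ and multiplies $\langle v,u-v\rangle$ by $1-\lambda$, so it does not increase $Q$. A $B$-move fixes $u$ and gives

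$$\|v'\|^2=\|(1-\lambda)v+\lambda u\|^2+\lambda^2K^2\le Q+8,$$

so it increases $Q$ by at most $8$. Therefore $Q\le r^2/25$ and $\|u\|,\|v\|\le r/2$. Every document has $\|y\|\le r$, and the sequence is $r$-admissible.

The sequence thus has at most $M$ updates, and in particular every stage ends. In each $A$-stage $z$ falls by at least $1/2$, so the small steps of that stage sum to at least $1/4$. All the $A$-moves use distinct indices $n\le M$, which proves (5). □

*Proof.* (Theorem 3). Suppose the claim fails. Then there is $\kappa\in(2,4)$ with $M_\lambda(r+1)\le r^\kappa$ for all large $r$. Let

$$\beta=\limsup_{r\to\infty}\frac{\log(T(r)+1)}{\log r}\in[0,2],$$

and let $r\to\infty$ along a sequence attaining this limit.

The terms of (5) that are smaller than $r^{-\kappa}/8$ contribute at most $1/8$. The others sum to at least $(T(r)+1)/8$, and they fall into $\mathcal O(\log r)$ ranges $[\mu,2\mu)$ with $\mu<32/r^2$. Some range therefore contains $m$ steps, all with indices at most $r^\kappa$, such that $m\mu\ge r^{\beta-o(1)}$.

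Put $s=4/\mu>r^2/8$. Since $\kappa<4$, we have $s^2/200\ge r^\kappa$ for large $r$. All these $m$ steps are thus counted by $T(s)$, and

$$T(s)\ge m\ge s\,r^{\beta-o(1)}.$$

As $m\le r^\kappa$, this also gives $r\le s\le r^{\kappa-\beta+o(1)}$. Hence

$$\frac{\log T(s)}{\log s}\ge1+\frac{\beta}{\kappa-\beta}-o(1).$$

Since $s\to\infty$, the definition of $\beta$ yields $\beta\ge\kappa/(\kappa-\beta)$. So $\kappa\le\beta(\kappa-\beta)\le\kappa^2/4$, contradicting $\kappa<4$. □

*Proof.* (Theorem 4). For the upper bounds, Eqn. (3) and $W\ge1$ show that a step $\lambda$ multiplies $W$ by at most $1-\lambda+4\rho^2\lambda^2$. Choose an integer $n_0=\Theta(\rho^{2/\alpha})$ such that $\lambda_j\le1/(8\rho^2)$ for all $j>n_0$. For these indices the factor is at most $e^{-\lambda_j/2}$. Let $E=\sum_{j\le n_0}\log(1+4\rho^2\lambda_j^2)$. Since $1\le W\le4\rho^2$, if either prototype is updated $n>n_0$ times then

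$$\sum_{n_0<j\le n}\lambda_j\le4E+2\log(4\rho^2).$$

From $\log(1+x)\le x$ we get $E=\mathcal O(\rho^{2(1-\alpha)/\alpha})$ for $\alpha<1/2$, and $E=\mathcal O(\rho^2\log\rho)$ for $\alpha=1/2$. For $\alpha>1/2$ and a suitable constant $C$,

$$E\le\int_0^\infty\log(1+C\rho^2t^{-2\alpha})\,dt=\mathcal O(\rho^{1/\alpha}).$$

If $\alpha<1$, it follows that $n^{1-\alpha}=\mathcal O(n_0^{1-\alpha}+E+\log\rho)$. If $\alpha=1$, it follows that $\log(n/n_0)=\mathcal O(\rho)$. These give the stated upper bounds.

For the lower bounds, apply Lemma 3 with $r=\rho-1$. The sum in (5) is nonempty, so $M=\Omega(r^{2/\alpha})$. If $\alpha>1/2$, then $T(r)=\Omega(r^{1/\alpha})$. The left side of (5) is $\mathcal O(M^{1-\alpha})$ for $\alpha<1$ and $\mathcal O(\log M)$ for $\alpha=1$, which gives the remaining two bounds. □

*Proof.* (Proposition 1). Let $W_t$ be the value of $W$ after $t$ mistakes. We claim that $W_t\le16\rho^2/(t+2)$. This holds for $t=0$. By (3) and induction,

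$$W_t\le\frac t{t+2}\cdot\frac{16\rho^2}{t+1}+\frac{16\rho^2}{(t+2)^2}\le\frac{16\rho^2}{t+2}.$$

Since $W_t\ge1$, we get $t\le16\rho^2$. □

*Proof.* (Proposition 2). With probability $1/4$, the first $A$-document is $-3$ and the first $C$-document is $3$. The prototype $q$ of $B$ stays in $[-2,2]$. On this event, labels $A$ and $C$ are therefore never missed after initialization, and their prototypes never move.

Classifying $-2$ correctly then requires $q\le-1$, while classifying $2$ correctly requires $q\ge1$. Once all labels have been seen, each round is a mistake with conditional probability at least $1/6$. So there are almost surely infinitely many mistakes on this event.

The ordinary centroids converge almost surely to $-5$, $0$ and $5$. Their decision boundaries converge to $\pm5/2$, which strictly separate the three classes. □
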